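\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\bar{\mathbb{R}}}
\newcommand{\Pl}{\Phi_{lsc}}
\newcommand{\Pc}{\Phi_{conv}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}
\title{On minimax theorems for lower semicontinuous functions and the Radon--Nikod\'ym property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For functions on a Hilbert space, Bednarczuk and Syga gave a sufficient condition and a different, necessary condition for the minimax equality in terms of exact $\Pl$-subgradients. We give one condition which is both necessary and sufficient. It tests the intersection property on three collinear points at a time, and two points are not enough. The characterization is valid in a Banach space if and only if the space has the Radon--Nikod\'ym property. On every other Banach space we construct a proper $\Pl$-convex function which has no $\Pl$-subgradient at any point.
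\end{abstract}

\section{Introduction}

Consider a function $a:X\times Y\to\Rb:=\R\cup\{+\infty\}$, where $X$ is a real normed space and $Y$ is a nonempty convex subset of a real vector space. We ask when
\begin{equation}\label{mm}
\sup_{y\in Y}\inf_{x\in X}a(x,y)=\inf_{x\in X}\sup_{y\in Y}a(x,y).
\end{equation}
The inequality $\le$ is always true. Throughout the paper $\beta$ denotes the right-hand side of \eqref{mm}. For the classical theory we refer to \cite{simons}.

Our aim is to characterize \eqref{mm} by abstract subgradients when $a$ is lower semicontinuous in $x$ and concave in $y$, and to find all Banach spaces in which the characterization holds.

We first fix the terminology of abstract convexity \cite{PR,rubinov}. A function $f:X\to\Rb$ is \emph{proper} if $\dom(f):=\{x: f(x)<+\infty\}$ is nonempty. Given a class $\Phi$ of real functions on $X$, we put $\supp(f,\Phi):=\{\varphi\in\Phi:\varphi\le f\}$, and we call $f$ \emph{$\Phi$-convex} if it is the pointwise supremum of this set. The classes used below are
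\begin{align*}
\Pc&:=\{\langle\ell,\cdot\rangle+c\ :\ \ell\in X^*,\ c\in\R\},\\
\Pl&:=\{-\rho\|\cdot\|^2+\langle\ell,\cdot\rangle+c\ :\ \rho\ge0,\ \ell\in X^*,\ c\in\R\}.
\end{align*}
Every $\Pl$-convex function is lower semicontinuous. In a Hilbert space the converse holds for functions with a minorant in $\Pl$ (\cite{rubinov}, Example 6.2).

\begin{definition}[\cite{BS14,BS}]
Functions $\varphi_1,\varphi_2\in\Pl$ have the \emph{intersection property on a set $Z\subset X$ at the level $\alpha\in\R$} if no $x\in Z$ satisfies both $\varphi_1(x)<\alpha$ and $\varphi_2(x)<\alpha$.
\end{definition}

The equality \eqref{mm} is characterized by the intersection property on $X$ for elements of support sets \cite{BS14,syga16,sygaconv}, and also for $\varepsilon$-subgradients (\cite{BS}, Theorem 6.5). For exact subgradients, that is, for minorants which touch the function, Bednarczuk and Syga proved the following.

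\begin{theorem}[\cite{BS}, Theorems 6.1 and 6.3]\label{old}
Let $X$ be a Hilbert space, let $Y$ be a vector space, and let all the functions $a(\cdot,y)$ be proper and $\Pl$-convex.
\begin{itemize}
\item[(a)] Suppose that all the functions $a(x,\cdot)$ are concave, and that for every $\alpha<\beta$ there are $y_1,y_2\in Y$ and $\Pl$-subgradients of $a(\cdot,y_1)$ and $a(\cdot,y_2)$ with the intersection property on $X$ at the level $\alpha$. Then \eqref{mm} holds.
\item[(b)] If \eqref{mm} holds, then for every $\alpha<\beta$ and every bounded $Z\subset X$ there are $y_1,y_2\in Y$ and $\Pl$-subgradients of $a(\cdot,y_1)$ and $a(\cdot,y_2)$ with the intersection property on $Z$ at the level $\alpha$.
\end{itemize}
\end{theorem}

The condition in (a) is not necessary and the condition in (b) is not sufficient (Example \ref{gap}). An equivalence with exact subgradients is obtained in \cite{BS}, Theorem 6.4, for continuous convex functions on a reflexive space, under attainment and boundedness assumptions. Later Syga \cite{syga19}, again in Hilbert spaces, introduced the zero subgradient condition. It is sufficient because it implies the intersection property on $X$, and it is necessary in a modified form. Its version with exact subgradients is not necessary, by the same example. Applications of these conditions to duality are given in \cite{BS20,BS24}.

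We improve Theorem \ref{old} as follows.
\begin{itemize}
\item In (a), the space $X$ can be replaced by the sets $\{w-h,w,w+h\}$, with subgradients which depend on the set. This holds in every normed space (Theorem \ref{suff}), and it is false for two-point sets.
\item The weakened condition is also necessary if $X$ has the Radon--Nikod\'ym property (Theorem \ref{main}). In particular, the gap between (a) and (b) is closed in Hilbert spaces.
\item In a Banach space without the Radon--Nikod\'ym property even (b) fails (Theorem \ref{char}).
\end{itemize}
We also extend Theorem 6.4 of \cite{BS} to spaces with the Radon--Nikod\'ym property, removing the assumptions of convexity, continuity and attainment (Theorem \ref{global}).

Most of the work goes into the third item. It is classical that the Radon--Nikod\'ym property is characterized by attainment properties of linear perturbations; see Huff and Morris \cite{HM}, Bourgain \cite{bourgain77}, Stegall \cite{stegall} and Lassonde \cite{lassonde}. Fabian and Revalski \cite{FR} characterized reflexive spaces with a Kadec--Klee norm by generic perturbations with translated parabolas. Here the norm is prescribed, all the coefficients $\rho\ge0$ and $\ell\in X^*$ must be excluded at once, and the function must still be $\Pl$-convex.

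Section 2 recalls subgradients and two variational principles. Section 3 treats three-point sets. In Section 4 we produce subgradients with the intersection property, and in Section 5 we construct a function without subgradients. The minimax theorems are stated and proved in Section 6.

\section{$\Phi$-subdifferentials and variational principles}

For $f:X\to\Rb$ and $\bar x\in\dom(f)$ let
$$
\partial_\Phi f(\bar x):=\{\varphi\in\supp(f,\Phi):\varphi(\bar x)=f(\bar x)\},\qquad
\partial_\Phi f:=\bigcup_{\bar x\in\dom(f)}\partial_\Phi f(\bar x).
$$
The elements of $\partial_\Phi f$ are the \emph{$\Phi$-subgradients} of $f$. The usual inequality $\varphi(x)-\varphi(\bar x)\le f(x)-f(\bar x)$ leaves the additive constant of $\varphi$ free. The intersection property depends on this constant, so we fix it as in Proposition 2.1 of \cite{BS}.

A \emph{slice} of a nonempty closed bounded convex set $K\subset X$ is a set
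$$
S(K,\ell,\eta):=\{x\in K:\langle\ell,x\rangle>\sup\nolimits_K\ell-\eta\},\qquad \ell\in X^*,\ \eta>0.
$$
We allow $\ell=0$, so $K$ is a slice of itself. The set $K$ is \emph{dentable} if it has slices of arbitrarily small diameter. A Banach space has the \emph{Radon--Nikod\'ym property} (RNP) if and only if all its nonempty closed bounded convex subsets are dentable, and it suffices to test separable subsets. Reflexive spaces and separable dual spaces have the RNP. These facts can be found in \cite{bourgin,DU}.

We call $f$ \emph{coercive} if $f\ge\kappa\|\cdot\|-b$ for some $\kappa>0$ and $b\in\R$. A minimum is \emph{strong} if every minimizing sequence converges to the minimizer.

\begin{theorem}[Stegall \cite{stegall}; for this form see \cite{phelps}, Section 5, and \cite{lassonde}]\label{steg}
Let $X$ be a Banach space with the RNP and let $f:X\to\Rb$ be proper, lower semicontinuous and coercive. There are $\ell\in X^*$ of arbitrarily small norm such that $f-\ell$ attains a strong minimum.
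\end{theorem}

\begin{theorem}[Br\o ndsted and Rockafellar \cite{BR}]\label{br}
Let $X$ be a Banach space and let $f:X\to\Rb$ be proper, lower semicontinuous and convex. Let $\varepsilon,\lambda>0$ and $f(x_0)\le\inf f+\varepsilon$. There are $x_1\in\dom(f)$ and $\ell\in X^*$ such that $\|x_1-x_0\|\le\lambda$, $\|\ell\|\le\varepsilon/\lambda$ and $f\ge f(x_1)+\langle\ell,\cdot-x_1\rangle$.
\end{theorem}

\section{The intersection property on three-point sets}

By a \emph{triple} we mean a set $\{w-h,w,w+h\}$ with $w,h\in X$; the case $h=0$ is included. In \cite{syga16,sygaconv} the minimax equality is reached through a convex combination of two fixed minorants. In the next theorem the minorants vary with the triple, so we look for a convex combination of the functions themselves.

\begin{theorem}\label{three}
Let $X$ be a normed space, let $f_1,f_2:X\to\Rb$ have the same nonempty domain $D$, and let $\alpha\in\R$. Suppose that for every triple $Z$ there are $\varphi_i\in\supp(f_i,\Pl)$, $i=1,2$, with the intersection property on $Z$ at the level $\alpha$. Then there is $t\in[0,1]$ such that
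$$
tf_1(x)+(1-t)f_2(x)\ge\alpha\qquad\text{for all }x\in D.
$$
\end{theorem}

\begin{proof}
We may take $\alpha=0$. We first show that there are no $u,v\in D$, $\lambda\in[0,1]$ and $\eta>0$ with
\begin{equation}\label{neg}
\lambda f_i(u)+(1-\lambda)f_i(v)\le-\eta,\qquad i=1,2.
\end{equation}
Suppose that \eqref{neg} holds. The assumption gives $\max\{f_1,f_2\}\ge0$ on $X$, so $u\ne v$ and $0<\lambda<1$. Put
$$
w:=\lambda u+(1-\lambda)v,\qquad e:=v-u,\qquad
\Delta:=\lambda\|u\|^2+(1-\lambda)\|v\|^2-\|w\|^2\ge0.
$$
For $R>1$ choose $\varphi_1,\varphi_2$ for the triple $\{w-Re,w,w+Re\}$. The two convex sets $\{\varphi_i\ge0\}$ cover the triple, so one of them contains two of its points. By convexity it contains $w$ and one of the points $w\pm Re$, which we denote by $z$. Let $\varphi_i=-\rho\|\cdot\|^2+\ell+c$ be the corresponding function. By \eqref{neg},
$$
-\eta\ge\lambda\varphi_i(u)+(1-\lambda)\varphi_i(v)=\varphi_i(w)-\rho\Delta\ge-\rho\Delta.
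$$
Hence $\Delta>0$ and $\rho\ge\eta/\Delta$. This bound does not depend on $R$.

Let $p:=v$ and $\tau:=\lambda/R$ if $z=w+Re$, and let $p:=u$ and $\tau:=(1-\lambda)/R$ if $z=w-Re$. In both cases $p=(1-\tau)w+\tau z$. Therefore
\begin{align*}
f_i(p)\ge\varphi_i(p)
&=(1-\tau)\varphi_i(w)+\tau\varphi_i(z)+\rho\big((1-\tau)\|w\|^2+\tau\|z\|^2-\|p\|^2\big)\\
&\ge\rho\Big(\min\{\lambda,1-\lambda\}\frac{(R\|e\|-\|w\|)^2}{R}-\|p\|^2\Big).
\end{align*}
The last expression tends to $+\infty$ with $R$, whereas $f_i(p)$ is one of four fixed real numbers. So \eqref{neg} is impossible.

For $x\in D$ consider the compact interval
$$
J_x:=\{t\in[0,1]:tf_1(x)+(1-t)f_2(x)\ge0\}.
$$
Let $u,v\in D$. We have shown that the segment joining $(f_1(u),f_2(u))$ and $(f_1(v),f_2(v))$ misses the open negative quadrant of $\R^2$. Separating the two sets, we find a functional $(t,1-t)$, $t\in[0,1]$, which is nonnegative on the segment. Thus $J_u\cap J_v\neq\emptyset$. Pairwise intersecting compact intervals have a common point, and any such point is the required $t$.
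\end{proof}

The number three cannot be lowered, even for exact subgradients.

\begin{example}\label{two}
Let $X=\R$ and $Y=[-1,1]$. Put $a(x,y):=xy$ for $x\in\{-1,1\}$ and $a(x,y):=+\infty$ otherwise. The left-hand side of \eqref{mm} is $0$, and $\beta=1$. Let $f_1:=a(\cdot,1)$ and $f_2:=a(\cdot,-1)$.

For every $z\ne-1$ some $\varphi\in\partial_{\Pl}f_1(-1)$ satisfies $\varphi(z)\ge1$. Indeed, with $k$ large, take $\varphi(x)=x$ if $z\ge1$, $\varphi(x)=x+k(1-x^2)$ if $|z|<1$, and $\varphi(x)=-1-k(x+1)$ if $z<-1$. By symmetry, for every $z\ne1$ some subgradient of $f_2$ is at least $1$ at $z$. Every two-point set can be written as $\{z_1,z_2\}$ with $z_1\ne-1$ and $z_2\ne1$. Hence on every two-point set some subgradients of $f_1$ and $f_2$ have the intersection property at all levels $\alpha\le\beta$, although \eqref{mm} fails.
\end{example}

\section{The intersection property for $\Pl$- and $\Pc$-subgradients}

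On a bounded set a single subgradient is enough. This follows directly from the variational principles.

\begin{proposition}\label{flat}
Let $X$ be a Banach space, let $f:X\to\Rb$ be proper and lower semicontinuous, let $\alpha<\inf f$ be a real number, and let $Z\subset X$ be bounded.
\begin{itemize}
\item[(a)] If $X$ has the RNP, then some $\varphi\in\partial_{\Pl}f$ satisfies $\varphi\ge\alpha$ on $Z$.
\item[(b)] If $f$ is convex, then some $\varphi\in\partial_{\Pc}f$ satisfies $\varphi\ge\alpha$ on $Z$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $m:=\inf f$ and choose $R>0$ with $\|z\|\le R$ on $Z$.

(a) For $\rho>0$ the function $f+\rho\|\cdot\|^2$ is coercive. By Theorem \ref{steg}, there is $\ell$ with $\|\ell\|\le\rho$ such that $f+\rho\|\cdot\|^2-\ell$ attains its minimum $c$. Then $\varphi:=-\rho\|\cdot\|^2+\ell+c$ belongs to $\partial_{\Pl}f$. Since $\|x\|^2-\|x\|\ge-1/4$, we have $c\ge m-\rho/4$. So $\varphi\ge m-\rho(R^2+R+1/4)$ on $Z$, and it remains to take $\rho$ small.

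(b) Let $\varepsilon:=(m-\alpha)/2$, choose $x_0$ with $f(x_0)\le m+\varepsilon$, and apply Theorem \ref{br} with $\lambda:=R+\|x_0\|$. Then $\varphi:=f(x_1)+\langle\ell,\cdot-x_1\rangle$ belongs to $\partial_{\Pc}f$. For $z\in Z$ we have $\|z-x_1\|\le2\lambda$, so $\varphi(z)\ge m-2\varepsilon=\alpha$.
\end{proof}

For coercive functions two affine subgradients serve the whole space. The proof uses the known generic form of Stegall's principle (cf.\ \cite{lassonde}), whose short derivation we include.

\begin{proposition}\label{pair}
Let $X$ be a Banach space with the RNP, let $f:X\to\Rb$ be proper, lower semicontinuous and coercive, and let $\alpha<\inf f$. There are $\varphi_1,\varphi_2\in\partial_{\Pc}f$ with the intersection property on $X$ at the level $\alpha$.
\end{proposition}

\begin{proof}
Let $f\ge\kappa\|\cdot\|-b$ and $U:=\{\ell\in X^*:\|\ell\|<\kappa/2\}$. For $\ell\in U$ and $0<\eta\le1$ put
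$$
\mu(\ell):=\inf(f-\ell),\qquad M(\ell,\eta):=\{x:f(x)-\langle\ell,x\rangle\le\mu(\ell)+\eta\}.
$$
Fix $x_0\in\dom(f)$. Every $x\in M(\ell,\eta)$ satisfies $\frac\kappa2\|x\|-b\le f(x_0)+\frac\kappa2\|x_0\|+1$. So all these nonempty closed sets lie in one ball $\{\|x\|\le R\}$. It follows that $\mu$ is $R$-Lipschitz on $U$, and that $M(\ell',\eta/2)\subset M(\ell,\eta)$ whenever $4R\|\ell-\ell'\|\le\eta$. Hence the sets
$$
U_k:=\{\ell\in U:\diam M(\ell,\eta)<1/k\text{ for some }\eta\in(0,1]\}
$$
are open. They are dense in $U$, by Theorem \ref{steg} applied to the functions $f-\ell$, $\ell\in U$. If $\ell\in\bigcap_kU_k$, then $f-\ell$ attains its infimum, by Cantor's intersection theorem.

By Baire's theorem, $\bigcap_k(U_k\cap(-U_k))$ is dense in $U$. Since $\mu(0)>\alpha$, this set contains an $\ell$ with $\mu(\ell)>\alpha$ and $\mu(-\ell)>\alpha$. The functions $\varphi_1:=\ell+\mu(\ell)$ and $\varphi_2:=-\ell+\mu(-\ell)$ belong to $\partial_{\Pc}f$, and $\varphi_1+\varphi_2>2\alpha$ on $X$.
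\end{proof}

\section{A $\Pl$-convex function without $\Pl$-subgradients}

The result of this section is Theorem \ref{none}. We need two facts about slices, and the following notation. For $x_0\in X$ choose $j\in X^*$ with $\|j\|=\|x_0\|$ and $\langle j,x_0\rangle=\|x_0\|^2$, and put
$$
B_{x_0}(x):=\|x\|^2-2\langle j,x\rangle+\|x_0\|^2.
$$
Then
\begin{equation}\label{breg}
-B_{x_0}\in\Pl,\qquad B_{x_0}(x_0)=0,\qquad B_{x_0}(x)\ge(\|x\|-\|x_0\|)^2.
\end{equation}
For a nonempty bounded set $S$ let $\osc(S):=\sup\{\|x\|-\|x'\|:x,x'\in S\}$. For a nondentable closed bounded convex set $K$ let
$$
r(K):=\tfrac14\inf\{\diam S: S\text{ is a slice of }K\}>0.
$$

The first fact is a variant of the Asplund--Namioka--Bourgain argument (see \cite{bourgin}).

\begin{proposition}\label{deep}
Let $K$ be a nonempty closed convex set with $\diam K\le1$, let $S=S(K,\ell,\eta)$, and let $0<\theta<1$. If $G\subset K$ meets every slice of $K$ contained in $S$, then
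$$
\dist(x,\conv G)\le\theta\qquad\text{for all }x\in S(K,\ell,\theta\eta).
$$
\end{proposition}

\begin{proof}
The closed convex hull of $G\cup(K\setminus S)$ is $K$. Otherwise the separation theorem would give a slice of $K$ disjoint from this hull, and such a slice lies in $S$ and misses $G$. If $S=K$, we are done. If not, then, as $K\setminus S$ is convex, $x$ is the limit of points
$$
x_k=(1-\tau_k)g_k+\tau_kb_k,\qquad g_k\in\conv G,\quad b_k\in K\setminus S,\quad\tau_k\in[0,1].
$$
We have $\langle\ell,x_k\rangle\le\sup_K\ell-\tau_k\eta$. So for large $k$ we get $\tau_k<\theta$, and hence $\|x_k-g_k\|<\theta$.
\end{proof}

The second fact combines two familiar ideas: slices which avoid a given point (cf.\ \cite{bourgain78}), and slices on which a given function is almost constant (cf.\ \cite{GR}).

\begin{proposition}\label{good}
Let $K$ be a nondentable closed convex set with $\diam K\le1$, let $d\in X$ and $\varepsilon>0$. Every slice $S$ of $K$ contains a slice $S'$ of $K$ with $\dist(d,S')\ge r(K)$ and $\osc(S')\le\varepsilon$.
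\end{proposition}

\begin{proof}
Let $r:=r(K)$ and $G:=\{x\in K:\|x-d\|\le r\}$. If the convex set $G$ met every slice contained in $S$, Proposition \ref{deep} with $\theta=r/2$ would give a slice of diameter at most $3r$, contrary to the definition of $r$. Passing to a smaller slice, we may therefore assume that $S=S(K,\ell,\eta)$ misses $G$.

Put $M:=\sup_K\|\cdot\|$, $\delta:=\varepsilon^2/8$, $\lambda:=(M^2+2\delta)/\eta$ and $h:=\|\cdot\|^2+\lambda\ell$. Choose $x_0\in K$ with $h(x_0)>\sup_Kh-\delta$. With $j$ as in the definition of $B_{x_0}$ and $\ell':=2j+\lambda\ell$, we have
$$
h(x)=h(x_0)+\langle\ell',x-x_0\rangle+B_{x_0}(x).
$$
The set $S':=\{x\in K:\langle\ell',x-x_0\rangle>-\delta\}$ is a slice of $K$. For $x\in S'$ the identity gives $B_{x_0}(x)<2\delta=\varepsilon^2/4$, so $\osc(S')\le\varepsilon$ by \eqref{breg}. It also gives $h(x)>\sup_Kh-2\delta\ge\lambda\sup_K\ell-2\delta$. Hence
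$$
\lambda\langle\ell,x\rangle\ge h(x)-M^2>\lambda(\sup\nolimits_K\ell-\eta),
$$
which shows that $S'\subset S$.
\end{proof}

\begin{theorem}\label{none}
Let $X$ be a Banach space without the RNP. There is a proper $\Pl$-convex function $f:X\to[0,1]\cup\{+\infty\}$ with bounded domain such that $\partial_{\Pl}f=\emptyset$.
\end{theorem}

As in \cite{HM}, we use a tree of points, each of which is close to a convex combination of its successors. We add two features. The nodes of each level are placed at different distances from the origin, which makes $f$ $\Pl$-convex. Moreover, a branch yields a point of $\dom(f)$ only if it infinitely often restarts in a small copy of the initial set. A restart at level $n$ costs $2^{-n}$, while postponing it changes a given element of $\Pl$ by only $O(4^{-n})$.

\begin{proof}
Put $\varepsilon_n:=4^{-n}$. There is a separable nondentable closed bounded convex set $C\subset X$. After a dilation and a translation, $\diam C\le\varepsilon_1$ and $1\le\|x\|\le2$ on $C$. Fix a sequence $(d_n)$ in $C$ every tail of which is dense in $C$.

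\medskip\noindent
\emph{Step 1. The tree.}
We construct a tree with finite levels $T_1,T_2,\dots$. Each node $t\in T_n$ carries a nondentable closed convex set $K_t\subset C$, a slice $S_t=S(K_t,\ell_t,\eta_t)$ and a point $x_t$ such that
\begin{equation}\label{node}
x_t\in S(K_t,\ell_t,\varepsilon_n\eta_t),\qquad \osc(S_t)\le\varepsilon_n.
\end{equation}
The level $T_1$ consists of one node $t$, with $K_t=S_t=C$, $\ell_t=0$, $\eta_t=1$ and any $x_t\in C$.

Let $t\in T_n$. Call a pair $(\ell,\eta)$ admissible if the slice $S'=S(K_t,\ell,\eta)$ satisfies
$$
S'\subset S_t,\qquad \dist(d_{n+1},S')\ge r(K_t),\qquad \osc(S')\le\varepsilon_{n+1}.
$$
Let $G$ be the union of the sets $S(K_t,\ell,\varepsilon_{n+1}\eta)$ over all admissible pairs. By Proposition \ref{good}, $G$ meets every slice of $K_t$ contained in $S_t$. By Proposition \ref{deep}, $\dist(x_t,\conv G)\le\varepsilon_n$. So there are finitely many points $x_u\in G$ and weights $\lambda_u\ge0$ with sum $1$ such that
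\begin{equation}\label{bush}
\Big\|x_t-\sum_u\lambda_ux_u\Big\|\le2\varepsilon_n.
\end{equation}
The indices $u$ are the \emph{ordinary children} of $t$. For each of them let $K_u:=K_t$, and let $(\ell_u,\eta_u)$ be an admissible pair which witnesses that $x_u\in G$. In particular,
\begin{equation}\label{far}
\dist(d_{n+1},S_u)\ge r(K_t).
\end{equation}
The node $t$ also gets one \emph{special child} $t^*$, with
$$
x_{t^*}:=x_t,\qquad K_{t^*}=S_{t^*}:=x_t+\tau(K_t-x_t),\qquad\ell_{t^*}:=0,\qquad\eta_{t^*}:=1.
$$
Here $\tau\in(0,1)$ is so small that $S_{t^*}\subset S_t$ and $\diam S_{t^*}\le\varepsilon_{n+1}$. This is possible because $S_t$ is relatively open in the bounded convex set $K_t$. The set $K_{t^*}$ is homothetic to $K_t$, hence nondentable. All children of nodes of $T_n$ form $T_{n+1}$. They satisfy \eqref{node} with $n+1$ in place of $n$, and $S_u\subset S_t$ for every child $u$ of $t$.

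Put $e_t:=x_t/\|x_t\|$. If $u$ is a child of $t\in T_n$, then $\big\|e_u-x_u/\|x_t\|\big\|\le\varepsilon_n$, because $x_u\in S_t$ and $\|x_t\|\ge1$. Thus \eqref{bush} gives
\begin{equation}\label{bush2}
\Big\|e_t-\sum_u\lambda_ue_u\Big\|\le3\varepsilon_n,
\end{equation}
where the sum runs over the ordinary children of $t$.

\medskip\noindent
\emph{Step 2. The function.}
Assign to each $t\in T_n$ a nondegenerate closed interval $I_t\subset[1,2]$ of length at most $\varepsilon_n$, in such a way that the children of $t$ receive pairwise disjoint subintervals of $I_t$. Let $\Gamma_t$ be the closure of the convex cone $\{sx:s\ge0,\ x\in S_t\}$, and let
$$
W_t:=\{x\in\Gamma_t:\|x\|\in I_t\}.
$$
The sets $W_t$, $t\in T_n$, are pairwise disjoint, and $W_u\subset W_t$ if $u$ is a child of $t$. Moreover,
\begin{equation}\label{cone}
\dist\Big(\|x_t\|\frac{x}{\|x\|},\,S_t\Big)\le\varepsilon_n\qquad\text{for }x\in\Gamma_t\setminus\{0\},\ t\in T_n.
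\end{equation}
For positive multiples of points of $S_t$ this follows from $\osc(S_t)\le\varepsilon_n$, and it extends to the other points by continuity.

Put $v_t:=0$ at the root. For $t\in T_n$ put $v_u:=v_t$ if $u$ is an ordinary child of $t$, and $v_{t^*}:=v_t+2^{-n-1}$. Define
$$
f_n(x):=\begin{cases}v_t&\text{if }x\in W_t,\ t\in T_n,\\ +\infty&\text{if }x\notin\bigcup_{t\in T_n}W_t,\end{cases}
\qquad\qquad f:=\sup_nf_n.
$$
The sequence $(f_n)$ is nondecreasing. On $\dom(f)$ we have $0\le f\le1$ and $1\le\|x\|\le2$.

Let $t\in T_n$. The nodes $t,t^*,t^{**},\dots$ all carry the point $x_t$, and their intervals have a common point $s_t$. So $s_te_t$ belongs to $W_t,W_{t^*},W_{t^{**}},\dots$, and
\begin{equation}\label{val}
s_t\in I_t,\qquad f(s_te_t)=v_t+\sum_{k>n}2^{-k}=v_t+2^{-n}.
\end{equation}
In particular, $f$ is proper.

\medskip\noindent
\emph{Step 3. The function $f$ is $\Pl$-convex.}
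It suffices to prove this for each $f_n$. Fix $x_0\in X$ and a real number $b<f_n(x_0)$. At most one node $t_0\in T_n$ satisfies $\|x_0\|\in I_{t_0}$. If $t_0$ exists and $x_0\notin\Gamma_{t_0}$, the separation theorem gives $\psi\in\Pc$ with $\psi(x_0)\ge b$ and $\psi\le0$ on $\Gamma_{t_0}$. In the remaining cases let $\psi\equiv b$. Then $\psi(x_0)\ge b$, and $\psi\le f_n$ on $W_{t_0}$ whenever $t_0$ exists.

On the finitely many sets $W_t$ with $t\in T_n$ and $\|x_0\|\notin I_t$, the function $\psi$ is bounded, and $B_{x_0}$ is bounded below by a positive constant, by \eqref{breg}. Hence, for large $k$, the function $\psi-kB_{x_0}$ belongs to $\supp(f_n,\Pl)$. Its value at $x_0$ is at least $b$.

\medskip\noindent
\emph{Step 4. The branch of a point of $\dom(f)$ has infinitely many special nodes.}
Let $x\in\dom(f)$ and $e:=x/\|x\|$. For each $n$ there is a unique $t_n\in T_n$ with $x\in W_{t_n}$, and $t_{n+1}$ is a child of $t_n$. Suppose that $t_n$ is an ordinary child for all $n>N$. Then $K_{t_n}=K_{t_N}$ for $n\ge N$, and \eqref{far} gives
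$$
\dist(d_n,S_{t_n})\ge r:=r(K_{t_N})>0\qquad\text{for }n>N.
$$
For $m\ge n$ we have $x_{t_m}\in S_{t_n}$. So the numbers $\|x_{t_n}\|$ converge to some $\sigma$, and $|\sigma-\|x_{t_n}\||\le\varepsilon_n$. By \eqref{cone}, $\dist(\sigma e,S_{t_n})\le2\varepsilon_n$ for all $n$. Consequently $\sigma e\in C$, and $\|\sigma e-d_n\|\ge r-2\varepsilon_n$ for $n>N$. This contradicts the density of the tails of $(d_n)$.

\medskip\noindent
\emph{Step 5. There are no subgradients.}
Suppose that $\varphi=-\rho\|\cdot\|^2+\ell+c$ belongs to $\partial_{\Pl}f(x)$, and keep the notation of Step 4. Take any $n$ with $t_{n+1}=t_n^*$, and write $t:=t_n$. Then
\begin{equation}\label{cost}
f(x)\ge v_t+2^{-n-1}.
\end{equation}
We apply \eqref{cone} to the node $t^*$. Since $x_{t^*}=x_t\in S_{t^*}$, $\diam S_{t^*}\le\varepsilon_{n+1}$ and $\|x_t\|\ge1$, we obtain $\|e-e_t\|\le2\varepsilon_{n+1}\le\varepsilon_n$.

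By \eqref{bush2}, every node $w\in T_k$ has an ordinary child $u$ with $\langle\ell,e_u\rangle\ge\langle\ell,e_w\rangle-3\varepsilon_k\|\ell\|$. Let $m>n$, and follow such children from $t$ down to the level $m$. As $\sum_{k\ge n}3\varepsilon_k=4\varepsilon_n$, we reach a node $u\in T_m$ with
$$
v_u=v_t,\qquad I_u\subset I_t,\qquad\langle\ell,e_u-e\rangle\ge-5\varepsilon_n\|\ell\|.
$$
The numbers $s_u$ and $\|x\|$ lie in $I_t\subset[1,2]$, so they differ by at most $\varepsilon_n$. Therefore
$$
\varphi(s_ue_u)-\varphi(x)=-\rho(s_u^2-\|x\|^2)+s_u\langle\ell,e_u-e\rangle+(s_u-\|x\|)\langle\ell,e\rangle\ge-L\varepsilon_n,
$$
where $L:=4\rho+11\|\ell\|$. Now \eqref{val}, \eqref{cost} and $\varphi(x)=f(x)$ give
$$
v_t+2^{-m}=f(s_ue_u)\ge\varphi(s_ue_u)\ge f(x)-L\varepsilon_n\ge v_t+2^{-n-1}-L4^{-n}.
$$
Letting $m\to\infty$, we get $L\ge2^{n-1}$. By Step 4 this holds for infinitely many $n$, which is impossible.
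\end{proof}

\section{Main results}

We use the following assumption on $a:X\times Y\to\Rb$.
\begin{itemize}
\item[(A)] The functions $a(\cdot,y)$, $y\in Y$, have the same nonempty domain $D$, and $a(x,\cdot)$ is concave on the convex set $Y$ for every $x\in D$.
\end{itemize}
The functions in Theorem \ref{old}(a) satisfy (A), because a concave function from a vector space to $\Rb$ is either finite everywhere or identically $+\infty$ (cf.\ \cite{sygaconv}, Remark 1.3).

We begin with sufficiency. It requires no semicontinuity, and the minorants need not be subgradients.

\begin{theorem}\label{suff}
Let $X$ be a normed space and let $a$ satisfy {\rm(A)}. Suppose that for every real $\alpha<\beta$ there are $y_1,y_2\in Y$ such that, for every triple $Z\subset X$, some $\varphi_i\in\supp(a(\cdot,y_i),\Pl)$, $i=1,2$, have the intersection property on $Z$ at the level $\alpha$. Then the minimax equality \eqref{mm} holds.
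\end{theorem}

\begin{proof}
Let $\alpha<\beta$. By Theorem \ref{three} and concavity, there is $t\in[0,1]$ such that
$$
a(x,ty_1+(1-t)y_2)\ge ta(x,y_1)+(1-t)a(x,y_2)\ge\alpha\qquad\text{for all }x\in D.
$$
Outside $D$ the left-hand side is $+\infty$. Hence $\sup_y\inf_xa(x,y)\ge\alpha$ for every $\alpha<\beta$.
\end{proof}

The next theorem replaces the two parts of Theorem \ref{old} by an equivalence.

\begin{theorem}\label{main}
Let $X$ be a Banach space with the RNP. Let $a$ satisfy {\rm(A)} and let $a(\cdot,y)$ be lower semicontinuous for every $y\in Y$. The following conditions are equivalent:
\begin{itemize}
\item[(i)] the minimax equality \eqref{mm} holds;
\item[(ii)] for every real $\alpha<\beta$ there is $y\in Y$ such that, for every bounded $Z\subset X$, some $\varphi\in\partial_{\Pl}a(\cdot,y)$ satisfies $\varphi\ge\alpha$ on $Z$;
\item[(iii)] for every real $\alpha<\beta$ there are $y_1,y_2\in Y$ such that, for every bounded $Z\subset X$, some $\varphi_i\in\partial_{\Pl}a(\cdot,y_i)$, $i=1,2$, have the intersection property on $Z$ at the level $\alpha$;
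\item[(iv)] condition {\rm(iii)} holds with triples $Z=\{w-h,w,w+h\}$ in place of bounded sets.
\end{itemize}
If the functions $a(\cdot,y)$ are also convex, the equivalence holds in every Banach space, with $\Pc$ in place of $\Pl$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). For $\alpha<\beta$ there is $y$ with $\inf_xa(x,y)>\alpha$. Apply Proposition \ref{flat}(a) to $a(\cdot,y)$, or Proposition \ref{flat}(b) in the convex case.

(ii)$\Rightarrow$(iii). Take $y_1=y_2=y$ and $\varphi_1=\varphi_2=\varphi$.

(iii)$\Rightarrow$(iv). Triples are bounded.

(iv)$\Rightarrow$(i). This follows from Theorem \ref{suff}, also in the convex case, since $\Pc\subset\Pl$.
\end{proof}

Neither of the conditions of Theorem \ref{old} can be added to this list.

\begin{example}\label{gap}
(a) Let $X=Y=\R$ and $a(x,y):=e^{-x^2}$, so that \eqref{mm} holds. The affine minorants of $e^{-x^2}$ are the nonpositive constants, and they do not touch it. So every $\Pl$-subgradient has $\rho>0$, and no two of them have the intersection property on $X$ at any level. The exact zero subgradient condition of \cite{syga19}, which asks for a convex combination of subgradients with $\rho=0$ and $\ell=0$, fails as well.

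(b) Let $X$ be the Euclidean plane, $Y=\R$ and $a(x,y):=e^{-x_1^2x_2^2}+yx_1^2$. The left-hand side of \eqref{mm} is $0$, and $\beta=1$. For $\rho>0$ and $y=1/(4\rho)$ we have
$$
a(x,y)\ge1-|x_1x_2|+\frac{x_1^2}{4\rho}\ge1-\rho\|x\|^2,
$$
with equality at $x=0$. Given $\alpha<1$ and a bounded set $Z$, the subgradient $1-\rho\|\cdot\|^2$ is at least $\alpha$ on $Z$ when $\rho$ is small. So the condition of Theorem \ref{old}(b) holds. Thus in (iii) and (iv) the points $y_1,y_2$ must not depend on $Z$.
\end{example}

If one of the functions $a(\cdot,y)$ is coercive, the intersection property on the whole space becomes necessary. Affine subgradients are then enough, even without convexity.

\begin{theorem}\label{global}
Let $X$ be a Banach space with the RNP. Let $a$ satisfy {\rm(A)}, let $a(\cdot,y)$ be lower semicontinuous for every $y\in Y$, and let $a(\cdot,\tilde y)$ be coercive for some $\tilde y\in Y$. The following conditions are equivalent:
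\begin{itemize}
\item[(i)] the minimax equality \eqref{mm} holds;
\item[(ii)] for every real $\alpha<\beta$ there are $y_1,y_2\in Y$ and $\varphi_i\in\partial_{\Pc}a(\cdot,y_i)$, $i=1,2$, with the intersection property on $X$ at the level $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{suff} gives (ii)$\Rightarrow$(i). Assume (i), let $\alpha<\beta$, and choose $\bar y$ with $m:=\inf_xa(x,\bar y)>\alpha$. Let $a(\cdot,\tilde y)\ge\kappa\|\cdot\|-b$ with $\kappa>0$. For $0<t<1$ and $y:=(1-t)\bar y+t\tilde y$, assumption (A) gives
$$
a(x,y)\ge(1-t)m-tb+t\kappa\|x\|\qquad\text{for all }x\in X.
$$
For small $t$ the function $a(\cdot,y)$ is thus coercive and its infimum exceeds $\alpha$. Proposition \ref{pair} yields (ii) with $y_1=y_2=y$.
\end{proof}

\begin{remark}
Theorem \ref{global} contains Theorem 6.4 of \cite{BS}. There $X$ is reflexive, and a continuous convex function $g=a(\cdot,\tilde y)$ has a bounded level set $\{g\le\gamma\}$ with $\gamma>\inf g$. Such a function is coercive. Indeed, choose $x_0$ with $g(x_0)<\gamma$ and $R>0$ with $g(x)>\gamma$ for $\|x-x_0\|=R$. Outside this sphere convexity gives $g(x)\ge g(x_0)+(\gamma-g(x_0))\|x-x_0\|/R$. Inside it $g$ is bounded below, since it has a continuous affine minorant.
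\end{remark}

Finally, we show that the class of spaces in Theorems \ref{main} and \ref{global} cannot be enlarged.

\begin{theorem}\label{char}
For a Banach space $X$ the following conditions are equivalent:
\begin{itemize}
\item[(a)] $X$ has the RNP;
\item[(b)] conditions {\rm(i)--(iv)} of Theorem \ref{main} are equivalent for every $a$ which satisfies {\rm(A)} and is $\Pl$-convex in $x$;
\item[(c)] conditions {\rm(i)} and {\rm(ii)} of Theorem \ref{global} are equivalent for every such $a$ for which some $a(\cdot,\tilde y)$ is coercive;
\item[(d)] Theorem \ref{old}{\rm(b)} is true with $X$ in place of a Hilbert space;
\item[(e)] every proper $\Pl$-convex function on $X$ has a $\Pl$-subgradient at some point.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). Since $\Pl$-convex functions are lower semicontinuous, Theorems \ref{main} and \ref{global} give (b) and (c). The proof of (i)$\Rightarrow$(ii) in Theorem \ref{main} uses only that the functions $a(\cdot,y)$ are proper and lower semicontinuous, so (d) holds too. If $f$ is proper and $\Pl$-convex, then $f+\rho\|\cdot\|^2$ is coercive for large $\rho$, and Theorem \ref{steg} gives (e).

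Now assume that (a) fails, and let $f$ be the function from Theorem \ref{none}. It violates (e). It is also coercive, because it is nonnegative and has bounded domain. Put $Y:=\R$ and $a(x,y):=f(x)$. Then (A) and \eqref{mm} hold, $\beta$ is finite, and none of the functions $a(\cdot,y)$ has a $\Pl$-subgradient. Hence (b), (c) and (d) fail.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS14} E.~M. Bednarczuk, M. Syga, Minimax theorems for $\Phi$-convex functions with applications, \emph{Control Cybernet.} 43 (2014), 421--437.

\bibitem{BS} E.~M. Bednarczuk, M. Syga, On minimax theorems for lower semicontinuous functions in Hilbert spaces, \emph{J. Convex Anal.} 25 (2018), 389--402. Numbering as in arXiv:1601.02239.

\bibitem{BS20} E.~M. Bednarczuk, M. Syga, Lagrangian duality for nonconvex optimization problems with abstract convex functions, arXiv:2011.09194.

\bibitem{BS24} E.~M. Bednarczuk, M. Syga, Characterisation of zero duality gap for optimization problems in spaces without linear structure, arXiv:2401.04806.

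\bibitem{bourgain77} J. Bourgain, On dentability and the Bishop--Phelps property, \emph{Israel J. Math.} 28 (1977), 265--271.

\bibitem{bourgain78} J. Bourgain, A geometric characterization of the Radon--Nikodym property in Banach spaces, \emph{Compositio Math.} 36 (1978), 3--6.

\bibitem{bourgin} R.~D. Bourgin, \emph{Geometric Aspects of Convex Sets with the Radon--Nikod\'ym Property}, Lecture Notes in Math. 993, Springer, 1983.

\bibitem{BR} A. Br\o ndsted, R.~T. Rockafellar, On the subdifferentiability of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

\bibitem{DU} J. Diestel, J.~J. Uhl, \emph{Vector Measures}, Math. Surveys 15, Amer. Math. Soc., 1977.

\bibitem{FR} M. Fabian, J. Revalski, A variational principle in reflexive spaces with Kadec--Klee norm, \emph{J. Convex Anal.} 16 (2009), 211--226.

\bibitem{GR} L. Garc\'ia-Lirola, M. Raja, Maps with the Radon--Nikod\'ym property, \emph{Set-Valued Var. Anal.} 26 (2018), 77--93.

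\bibitem{HM} R.~E. Huff, P.~D. Morris, Geometric characterizations of the Radon--Nikod\'ym property in Banach spaces, \emph{Studia Math.} 56 (1976), 157--164.

\bibitem{lassonde} M. Lassonde, Asplund spaces, Stegall variational principle and the RNP, \emph{Set-Valued Var. Anal.} 17 (2009), 183--193.

\bibitem{PR} D. Pallaschke, S. Rolewicz, \emph{Foundations of Mathematical Optimization}, Kluwer, 1997.

\bibitem{phelps} R.~R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

\bibitem{rubinov} A.~M. Rubinov, \emph{Abstract Convexity and Global Optimization}, Kluwer, 2000.

\bibitem{simons} S. Simons, Minimax theorems and their proofs, in: \emph{Minimax and Applications} (D.-Z. Du, P.~M. Pardalos, eds.), Kluwer, 1995, 1--23.

\bibitem{stegall} C. Stegall, Optimization of functions on certain subsets of Banach spaces, \emph{Math. Ann.} 236 (1978), 171--176.

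\bibitem{syga16} M. Syga, Minimax theorems for $\Phi$-convex functions: sufficient and necessary conditions, \emph{Optimization} 65 (2016), doi:10.1080/02331934.2015.1062010.

\bibitem{sygaconv} M. Syga, Minimax theorems for convex functions, arXiv:1606.08389.

\bibitem{syga19} M. Syga, On global properties of lower semicontinuous quadratically minorized functions, arXiv:1912.04644.

\end{thebibliography}
\end{document}
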